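# How Fast Can Dykstra's Cyclic Projections Algorithm Converge Without Terminating? The Polyhedral Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that Dykstra's algorithm, applied to finitely many closed half-spaces with nonempty intersection $K$ in a real Hilbert space, does not terminate. It is shown that its greatest possible speed depends on the transcendence degree $\tau$ of the field generated by the cosines of the angles between the normals. If $\tau=0$, then
$$\|x_n-P_K(x)\|\ge\gamma^n$$
for all large $n$, where $\gamma>0$ depends only on the cosines. If $\tau=1$, the error is at least $\gamma^{n^2}$ for infinitely many $n$, and an example with 56 half-spaces shows that the order $n^2$ is best possible. If $\tau=2$, there is no general lower bound: for every positive sequence $\{\epsilon_n\}$, there are 48 half-spaces and a starting point for which the algorithm never terminates and $\|x_n-P_K(x)\|\le\epsilon_n$ for all $n$. Thus the alternative "finite or exactly geometric", found by Deutsch and Hundal for two half-spaces, fails in general. Consequences are drawn for regression and quadratic programming.

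*AMS subject classification:* Primary 41A65; Secondary 90C20, 11J82

*Key words:* Dykstra's algorithm, Hildreth's algorithm, lower bounds, finite termination, superlinear convergence, products of matrices, Gelfond's criterion.

## 1 Introduction

Dykstra's algorithm [4, 8] computes the best approximation $P_K(x)$ to a point $x$ from an intersection $K$ of closed convex sets by projecting onto one set at a time. For $r$ half-spaces with unit normals $f_1,\dots,f_r$, Deutsch and Hundal [7, Theorem 3.8] proved that the error after $n$ steps is at most $\rho c^n$, where $c<1$. For two half-spaces they obtained much more. The proof of their Theorem 4.1 shows that either the algorithm is finite, or each step after the second multiplies the error by exactly $|\langle f_1,f_2\rangle|$. So for $r=2$ nothing lies between finite and geometric convergence.

Other work on the rate includes that of Iusem and De Pierro [11], Pang [13], and Wang and Pong [17]. Park [14] has recently identified the sharp worst-case contraction factor of the dual energy. These results concern how slow the algorithm can be. At the other extreme, Bauschke, Burachik, Herman, and Kaya [3] gave sufficient conditions for termination. We know of no earlier result which decides, for general $r$, whether a run that does not terminate can be faster than every geometric sequence.

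In this paper we answer that question and determine how much faster it can be. The answer depends on the transcendence degree $\tau$ over $\mathbb Q$ of the field generated by the numbers $\langle f_i,f_j\rangle$. It is summarized below.

**TABLE I.** Runs that do not terminate

| $\tau$ | The error of every run is | The error of some run is |
|---|---|---|
| 0 | $\ge\gamma^n$ for all large $n$ | $\le\rho c^n$ (true of all runs [7]) |
| 1 | $\ge\gamma^{n^2}$ for infinitely many $n$ | $\le\beta^{n^2}$, with $\beta<1$ and $r=56$ |
| 2 | subject to no general lower bound | $\le\epsilon_n$, prescribed in advance, with $r=48$ |

The lower bounds allow arbitrary real starting points and right-hand sides, and the normals may be linearly dependent. The first row covers all rational constraint matrices. In the examples, $K$ is a cone with linearly independent and almost orthogonal normals, and the starting point is specially chosen.

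Section 2 expresses the error in terms of a product of matrices drawn from a finite set. Section 3 contains the lower bounds, the main one being Theorem 3.4. In section 4 we prove a converse: every such product, in any order, can be reproduced by Dykstra's algorithm up to a geometric factor (Theorem 4.1). The examples are constructed in section 5 (Theorem 5.1), and section 6 gives some applications.

Several ideas come from other subjects. The closest analogue is in the theory of self-similar sets. There Hochman [10] showed that, for algebraic parameters, cylinders either overlap exactly or are exponentially separated, while Baker [1] and Bárány and Käenmäki [2] showed that this fails for real parameters. Our example with $\tau=2$, like Baker's, uses two numbers whose good rational approximations alternate, a device that goes back to Khintchine (see [6, Chapter V]). The example with $\tau=1$ uses the matrix iteration from Shimizu's lemma [15]. Storing a sequence of instructions in the initial state of a piecewise linear system is familiar from Siegelmann and Sontag [16]. The imitation of asymmetric networks by symmetric ones was studied, for binary threshold units, by Orponen [12].

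## 2 Definitions and Basic Lemmas

Let $X$ be a real Hilbert space, let $r\ge2$, and suppose the half-spaces
$$\mathcal H_i=\{y\in X\mid\langle y,f_i\rangle\le c_i\},\qquad\|f_i\|=1\quad(i=1,\dots,r)$$
have nonempty intersection $K$. Let $[n]$ be the member of $\{1,\dots,r\}$ congruent to $n$ modulo $r$. Dykstra's algorithm starts from $x_0=x$ and $e_n=0$ for $n\le0$, and sets
$$x_n=P_{\mathcal H_{[n]}}(x_{n-1}+e_{n-r}),\qquad e_n=x_{n-1}+e_{n-r}-x_n\qquad(n\ge1).$$
The iterates converge to $x_\infty:=P_K(x)$. We write
$$\delta_n:=\|x_n-x_\infty\|,\qquad g_{ij}:=\langle f_i,f_j\rangle,\qquad b_i:=\langle x,f_i\rangle-c_i.$$
The algorithm is **finite** if $\delta_n=0$ for all large $n$. The transcendence degree of the field $\mathbb Q(g_{ij}:1\le i,j\le r)$ is denoted by $\tau$. Thus $\tau=0$ means that every $g_{ij}$ is algebraic.

For $v\in\mathbb R^d$, $|v|$ is the $\ell_1$ norm, $\|v\|$ is the Euclidean norm, and $v^+$ is the coordinatewise positive part. A vector of ones is written $\mathbf 1$. The notation $s_n\asymp t_n$ means that each side is at most a constant multiple of the other.

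The first two lemmas are due to Deutsch and Hundal.

**Lemma 2.1** ([7, Lemmas 2.2 and 2.5]). *We have $e_n=k_nf_{[n]}$, where $k_n=0$ for $n\le0$ and, for $n\ge1$,*
$$k_n=\Big(b_{[n]}-\sum_{j=1}^{r-1}g_{[n][n-j]}\,k_{n-j}\Big)^+,\tag{2.1.1}$$
$$x_n=x-\sum_{j=0}^{r-1}k_{n-j}f_{[n-j]}.\tag{2.1.2}$$

**Lemma 2.2** ([7, Lemmas 3.7 and 3.9, and the proof of Theorem 3.8]). *There is $\alpha<1$ such that $\delta_{n+1}\le\delta_n$ and $\delta_{n+r}\le\alpha\delta_n$ for all large $n$.*

In particular, if the algorithm is not finite, then $\delta_n>0$ for all large $n$.

Let $\mathcal T$ be the finite set of square matrices of order $r-1$ whose first row is either zero or
$$-(g_{i[i-1]},\dots,g_{i[i-r+1]})\quad\text{for some }i,$$
and whose other entries are ones on the subdiagonal and zeros elsewhere.

**Lemma 2.3.** *The limits $\lambda_i:=\lim_m k_{i+mr}$ exist. Put*
$$u_n:=k_n-\lambda_{[n]},\qquad U_n:=(u_{n-1},\dots,u_{n-r+1})^T,\qquad\mu_i:=b_i-\sum_{j\ne i}g_{ij}\lambda_j.$$
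*There is an integer $N$ such that the following hold for $n\ge N$.*

(1) *With $z_n:=-\sum_{j=1}^{r-1}g_{[n][n-j]}u_{n-j}$, the number $u_n$ equals $z_n$, $z_n^+$, or $0$ according as $\mu_{[n]}$ is positive, zero, or negative. In particular, $U_{n+1}=T_nU_n$ for some $T_n\in\mathcal T$.*

(2) $\|U_n\|\asymp\delta_n$.

*Proof.* Since $e_n-e_{n-r}=x_{n-1}-x_n$, we have $|k_n-k_{n-r}|\le2\delta_{n-1}$ for large $n$. By Lemma 2.2 the limits exist, and for large $n$,
$$|u_n|\le\sum_{m\ge1}2\delta_{n+mr-1}\le\frac{2\delta_{n+r-1}}{1-\alpha}.$$
As $\delta_n$ is eventually nonincreasing, $\|U_n\|=O(\delta_n)$.

Taking limits in (2.1.1) gives $\lambda_i=\mu_i^+$, and hence
$$u_n=(\mu_{[n]}+z_n)^+-\mu_{[n]}^+.$$
Since $z_n\to0$, this proves (1). It also gives $|u_n|\le|z_n|\le|U_n|$. Finally, (2.1.2) yields $\delta_n\le|u_n|+|U_n|\le2|U_n|$. ■

## 3 Lower Bounds for $r$ Closed Half-Spaces

Throughout this section *the algorithm is assumed not to be finite*. Increasing $N$ if necessary, we then have $U_n\ne0$ for all $n\ge N$. Set $M_n:=T_{n-1}\cdots T_N$, so that $U_n=M_nU_N$.

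The matrices $T_n$ may be singular, and nothing is known about the arithmetic nature of $U_N$. The first lemma deals with both difficulties.

**Lemma 3.1.** *There is $\rho>0$ such that, for each large $n$, some nonzero minor $\Delta_n$ of $M_n$ satisfies*
$$\delta_n\ge\rho\,|\Delta_n|\,\max\{1,\|M_n\|\}^{-r}.$$

*Proof.* The kernels of the $M_n$ increase with $n$, so they are eventually equal to one subspace $Z$, and $U_N\notin Z$. For such $n$, let $s_1\ge\dots\ge s_q>0$ be the nonzero singular values of $M_n$, and let $\Delta_n$ be a nonzero minor of order $q$. Then
$$\|U_n\|\ge s_q\,d(U_N,Z)\qquad\text{and}\qquad|\Delta_n|\le s_1\cdots s_q\le\|M_n\|^{q-1}s_q.$$
Now apply Lemma 2.3(2). ■

The next step is a standard norm argument.

**Lemma 3.2.** *Suppose $\tau\le1$, and let $F$ be the field generated by the $g_{ij}$. Let $\theta=0$ if $\tau=0$, and fix a transcendental $\theta\in F$ if $\tau=1$. There is $a\ge1$, depending only on the $g_{ij}$ and $\theta$, with the following property. If $\Delta$ is a nonzero minor of a product of at most $n$ members of $\mathcal T$, then there is $R\in\mathbb Z[t]$, of degree at most $an$ and with coefficients of modulus at most $e^{an}$, such that*
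$$0<|R(\theta)|\le e^{an}|\Delta|.$$

*Proof.* The field $F$ has finite degree $d$ over $\mathbb Q(\theta)$. Let $\omega\in\mathbb R^d$ be a column whose entries form a basis. For $\xi\in F$, define a matrix $\pi(\xi)$ over $\mathbb Q(\theta)$ by $\pi(\xi)\omega=\xi\omega$. Then $\pi$ is a ring homomorphism, and $\pi(\xi)$ is invertible when $\xi\ne0$. Choose a nonzero $q\in\mathbb Z[\theta]$ so that every $q\pi(g_{ij})$ has entries in $\mathbb Z[\theta]$.

When the matrix product is expanded, each row contains in total at most $r^n$ signed monomials in the $g_{ij}$, each of degree at most $n$. Hence $\Delta$ is a sum of at most $r^{rn}$ signed monomials of degree at most $rn$. It follows that $Y:=q^{rn}\pi(\Delta)$ is a sum of at most $r^{rn}$ signed products of $rn$ matrices from the fixed set $\{qI\}\cup\{q\pi(g_{ij})\}$.

Consequently $\|Y\|\le e^{O(n)}$, and $\det Y=R(\theta)$ for an integer polynomial $R$ of degree $O(n)$ with coefficients of modulus at most $e^{O(n)}$. The real matrix $Y$ is invertible and has the eigenvalue $q^{rn}\Delta$, with eigenvector $\omega$. Therefore
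$$0<|R(\theta)|\le|q|^{rn}|\Delta|\,\|Y\|^{d-1}\le e^{O(n)}|\Delta|.\qquad■$$

We need the following special case of Gelfond's transcendence criterion (see [9] and [5]).

**Theorem 3.3.** *Let $\theta$ be transcendental and $a\ge1$. There is a constant $C$ with the following property. If, for each large $n$, $R_n$ is a nonzero integer polynomial of degree at most $an$ with coefficients of modulus at most $e^{an}$, then $|R_n(\theta)|\ge e^{-Cn^2}$ for infinitely many $n$.*

**Theorem 3.4.** *Suppose $\tau\le1$. There is $\gamma>0$, depending only on the $g_{ij}$, such that for all $c_1,\dots,c_r$ with $K\neq\emptyset$ and every $x$ for which the algorithm is not finite:*

(1) *if $\tau=0$, then $\delta_n\ge\gamma^n$ for all large $n$;*

(2) *if $\tau=1$, then $\delta_n\ge\gamma^{n^2}$ for infinitely many $n$.*

*Proof.* Each member of $\mathcal T$ has norm at most $r$. Lemmas 3.1 and 3.2 therefore provide polynomials $R_n$ such that
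$$\delta_n\ge\rho\,(r^re^a)^{-n}|R_n(\theta)|>0$$
for all large $n$. If $\tau=0$, then $R_n(\theta)$ is a nonzero integer, and any positive $\gamma<r^{-r}e^{-a}$ will do. If $\tau=1$, Theorem 3.3 applies, and any positive $\gamma<e^{-C}$ will do. ■

Without any assumption on $\tau$, there are still restrictions on the form that faster convergence can take.

**Proposition 3.5.** *Suppose the algorithm is not finite.*

(1) *If $r\le3$, or if no $\mu_i$ is zero, then there is $\gamma>0$ (which may depend on the run) such that $\delta_n\ge\gamma^n$ for all large $n$.*

(2) *In all cases, $\limsup_n\delta_{n+s}/\delta_n>0$ for each fixed $s\ge1$.*

*Proof.* (1) By Lemmas 2.2 and 2.3, it suffices to bound $\|U_n\|$ below geometrically along an arithmetic progression.

If no $\mu_i$ is zero, Lemma 2.3(1) gives $U_{N+jr}=T^jU_N$ for one matrix $T$. For $j\ge r$ these nonzero vectors lie in the range of $T^r$, on which $T$ is invertible. The bound follows.

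Now let $r\le3$. If only finitely many $T_n$ are singular, the bound follows because $\mathcal T$ is finite. Otherwise, infinitely many $U_n$ lie in the ranges of the singular members of $\mathcal T$, and hence on finitely many rays. Thus $U_{n+p}=\kappa U_n$ for some $n\ge N$, some $\kappa>0$, and some positive multiple $p$ of $r$. The recursion in Lemma 2.3(1) is positively homogeneous and has period $r$, so $U_{n+jp}=\kappa^jU_n$ for all $j\ge0$.

(2) For large $j$ write $V_j:=U_{js}$ and $V_{j+1}=S_jV_j$, where the $S_j$ belong to a finite set $\mathcal S$. Consider the finitely many subspaces which are ranges of products of at most $r$ members of $\mathcal S$, including the empty product. There is $\eta>0$ such that, whenever $S\in\mathcal S$ is injective on one of these subspaces, $\|Sv\|\ge\eta\|v\|$ on that subspace.

If (2) fails, then $\|V_{j+1}\|<\eta\|V_j\|$ for all large $j$. For such $j$ and $0\le i\le r-2$, the matrix $S_{j+i}$ cannot be injective on the range of $S_{j+i-1}\cdots S_j$, since that range contains $V_{j+i}$. So the rank falls at each step, and $V_{j+r-1}=0$. This is a contradiction. ■

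**Remark.** The equality $\mu_i=0$ says that $\lambda_i=0$ although $x_\infty$ lies on the boundary of $\mathcal H_i$. Thus any run that is faster than geometric without being finite must violate strict complementarity. By (2), such a run is superlinear only in the root sense $\delta_n^{1/n}\to0$, and never in the quotient sense.

## 4 Half-Spaces with Prescribed Errors

The recursion (2.1.1) is quite special: its coefficients are symmetric, and the current state dictates which matrix $T_n$ comes next. Nevertheless, it can reproduce arbitrary matrices applied in an arbitrary order.

**Theorem 4.1.** *Let $B_1,\dots,B_m$ be $d\times d$ matrices over a subfield $F$ of $\mathbb R$. Let $y_0\in\mathbb R^d$ and $y_{n+1}=B_{i_n}y_n$, where $\{i_n\}$ is any sequence in $\{1,\dots,m\}$. Put*
$$r=md+6(m+d)+4.$$
*Then there are linearly independent unit vectors $f_1,\dots,f_r\in\mathbb R^r$ with all $g_{ij}\in F$, a point $x$, and $0<\kappa<1$ such that Dykstra's algorithm with $c_1=\dots=c_r=0$ satisfies*
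$$\delta_{2rn}\asymp\kappa^n|y_n|\qquad(n\ge1).$$
*Moreover, $(g_{ij})$ may be taken arbitrarily close to the identity matrix.*

The proof requires two lemmas. The first stores the sequence $\{i_n\}$ in an initial vector, and the second deals with symmetry.

Call $\{v_j\}_{j\ge0}$ a **chain over $F$ of type $(d_0,d_1,d_2)$** if $v_0\in\mathbb R^{d_0}$ is nonnegative and
$$v_{j+1}=(A_jv_j)^+\qquad(j\ge0),$$
where $A_j$ is a $d_{j+1}\times d_j$ matrix over $F$, and the subscripts of $A$ and $d$ are read modulo 3. The entries of $v_0$ need not lie in $F$.

**Lemma 4.2.** *In the setting of Theorem 4.1, suppose that $|B_iy|\le|y|/4$ for all $i$ and $y$. Then there is a chain over $F$ of type $(2d+m,\ m(d+3),\ 2d+m)$ with $|v_{3n-1}|\asymp|y_n|$ for $n\ge1$.*

*Proof.* Define $t_n,\ell_n\in\mathbb R^m$ by
$$t_n(i):=\sum_{j\ge n,\ i_j=i}|y_j|,\qquad\ell_n(i):=3t_n(i)-2|y_n|.$$
If $i=i_n$, then $t_n(i)\ge|y_n|$, so $\ell_n(i)\ge|y_n|$. Otherwise $t_n(i)\le|y_n|/3$, so $\ell_n(i)\le-|y_n|$. Hence, for any real $\zeta$ with $|\zeta|\le|y_n|$,
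$$(\ell_n(i)+\zeta)^+-\ell_n(i)^+=\begin{cases}\zeta&\text{if }i=i_n,\\0&\text{if }i\ne i_n.\end{cases}\tag{4.2.1}$$

Set $v_{3n}:=(y_n^+,(-y_n)^+,t_n)$. Each of $y_n$, $|y_n|$, $t_n$, and $\ell_n$ is a fixed linear function of $v_{3n}$. So there is a matrix $A_0$ over $F$, independent of $n$, such that $A_0v_{3n}$ consists of the $m$ groups
$$\big(t_n(i),\ \ \ell_n(i),\ \ \ell_n(i)+|y_n|,\ \ \ell_n(i)\mathbf 1+B_iy_n\big)\qquad(i=1,\dots,m).$$
Put $v_{3n+1}:=(A_0v_{3n})^+$. By (4.2.1),
$$y_{n+1}=\sum_i\big[(\ell_n(i)\mathbf 1+B_iy_n)^+-\ell_n(i)^+\mathbf 1\big],$$
$$t_{n+1}(i)=t_n(i)^+-(\ell_n(i)+|y_n|)^++\ell_n(i)^+.$$
Thus a fixed integer matrix $A_1$ takes $v_{3n+1}$ to $(y_{n+1},-y_{n+1},t_{n+1})$. Taking $A_2=I$, we obtain a chain with $v_{3n+2}=v_{3n+3}$. Finally, $|v_{3n}|=|y_n|+\sum_{j\ge n}|y_j|$ lies between $2|y_n|$ and $\frac73|y_n|$. ■

**Lemma 4.3.** *Let $\{v_j\}$ be a chain over $F$ of type $(d_0,d_1,d_2)$, and let $r=2d_0+d_1+d_2+4$. For every sufficiently small rational $\epsilon>0$, there are linearly independent unit vectors $f_1,\dots,f_r\in\mathbb R^r$, whose Gram matrix is $I+O(\epsilon)$ and has entries in $F$, and a point $x$ such that, with all $c_i=0$,*
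$$\delta_{2rn}\asymp\epsilon^{3n}|v_{3n-1}|\qquad(n\ge1).$$

*Proof.* Let $k\in\mathbb R^r$ hold the most recent multiplier $k_n$ of each half-space. Initially $k=0$. Divide its coordinates, in the order in which the algorithm updates them, into blocks:
$$k=(z,\ \sigma,\ \xi_1,h_1,\ \xi_0,h_0,\ \xi_2,h_2).$$
Here $z\in\mathbb R^{d_0}$ and $\xi_j\in\mathbb R^{d_j}$, while $\sigma$ and the $h_j$ are scalars. Subscripts of $\xi$ and $h$ are read modulo 3, and $(\xi_j,h_j)$ is called *pair $j$*. Note that the next pair visited after pair $j$ is pair $j-1$.

The blocks $\xi_j$ will carry the chain, and the $h_j$ will prevent it from running backwards. The block $z$ supplies $v_0$ in the first cycle and is then switched off by $\sigma$.

Define a symmetric matrix $W$ with zero diagonal by
$$\tfrac12k^TWk=\sum_{j=0}^2\big[\xi_{j+1}^TA_j\xi_j+(h_{j+1}-h_j)\mathbf 1^T\xi_j\big]+\xi_1^TA_0z+(h_1-\sigma-\mathbf 1^T\xi_0)\,\mathbf 1^Tz.$$
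Let $a\ge1$ bound the $\ell_1$ operator norms of all $A_j$ and $A_j^T$. Take any positive rational $\epsilon\le1/(4a^3)$ with $\epsilon\|W\|\le1/2$. Let the $f_i$ be the columns of $(I-\epsilon W)^{1/2}$. They are linearly independent unit vectors with Gram matrix $I-\epsilon W$. Choose $x$ so that $b=(\langle x,f_i\rangle)_i$ equals $v_0$ on the block $z$, equals $\sigma_*:=3|v_0|/\epsilon$ at the coordinate $\sigma$, and vanishes elsewhere.

By (2.1.1), a step of the algorithm replaces the $i$th coordinate of $k$ by $(b_i+\epsilon(Wk)_i)^+$. No two coordinates of the same block are coupled by $W$, so we may update a block at a time. Since $k\ge0$, the rules are
$$z\leftarrow\big(v_0+\epsilon A_0^T\xi_1+\epsilon(h_1-\sigma-|\xi_0|)\mathbf 1\big)^+,\qquad\sigma\leftarrow(\sigma_*-\epsilon|z|)^+,\tag{4.3.1}$$
and, when $z=0$,
$$\begin{aligned}\xi_j&\leftarrow\epsilon\big(A_{j-1}\xi_{j-1}+A_j^T\xi_{j+1}+(h_{j+1}-h_j)\mathbf 1\big)^+,\\ h_j&\leftarrow\epsilon\big(|\xi_{j-1}|-|\xi_j|\big)^+.\end{aligned}\tag{4.3.2}$$
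When $z\ne0$, the terms $A_0z$, $|z|$, and $-|z|\mathbf 1$ must be added inside the parentheses for $\xi_1$, $h_1$, and $\xi_0$, respectively.

Put $w_j:=\epsilon^jv_j$ and, for $j\ge1$, $\eta_j:=\epsilon(|w_{j-1}|-|w_j|)$. Then
$$|w_j|\le\epsilon a|w_{j-1}|,\qquad\tfrac12\epsilon|w_{j-1}|\le\eta_j\le\epsilon|w_{j-1}|.\tag{4.3.3}$$

**Claim.** *For each $j\ge1$, after $2j$ visits to pairs, pair $j$ equals $(w_j,\eta_j)$, the other two pairs vanish, and the next pair to be visited is pair $j+1$. In every cycle after the first, $z$ is set to $0$ and $\sigma$ to $\sigma_*$.*

*Proof.* The first cycle begins by setting
$$z=v_0,\qquad\sigma=\sigma_*-\epsilon|v_0|,\qquad(\xi_1,h_1)=(w_1,\eta_1).$$
Pair 0 then remains zero, because each coordinate of $A_0^Tw_1+(\eta_1-|v_0|)\mathbf 1$ is at most $(\epsilon a^2+\epsilon-1)|v_0|\le0$. This gives the case $j=1$. The only visit left in the first cycle is to pair 2, whose rules do not involve $z$.

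We continue by induction on the updates. So long as each pair has taken only the values $0$ and $(w_i,\eta_i)$, we have $|\xi_1|\le|v_0|$ and $h_1\le|v_0|$. Also $\epsilon\sigma\ge2|v_0|$ for both values that $\sigma$ takes. Hence (4.3.1) sets $z=0$, and then $\sigma=\sigma_*$, at the start of each later cycle. Thus (4.3.2) governs all the remaining visits.

Assume the assertion for $j$. The next visit is to pair $j+1$. Since pairs $j+1$ and $j+2$ vanish, it gives
$$\xi_{j+1}=\epsilon(A_jw_j)^+=w_{j+1},\qquad h_{j+1}=\eta_{j+1}.$$
The following visit is to pair $j$. Now $\xi_{j-1}=0$, and by (4.3.3) each coordinate of $A_j^Tw_{j+1}+(\eta_{j+1}-\eta_j)\mathbf 1$ is at most
$$\big(\epsilon^2a^3+\epsilon^2a-\tfrac12\epsilon\big)|w_{j-1}|\le0.$$
So $\xi_j$ becomes zero, and then so does $h_j$. The next pair is $j-1\equiv j+2$. This proves the claim.

By the claim and (2.1.2), $x_\infty=x-\sigma_*f_{d_0+1}$. After $2n$ cycles there have been $6n$ visits to pairs. At that time, the coefficients of $x_\infty-x_{2rn}$ in the basis $\{f_i\}$ are $(w_{3n},\eta_{3n})$ on pair 0, and zero elsewhere. By (4.3.3),
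$$\delta_{2rn}\asymp|w_{3n}|+\eta_{3n}\asymp|w_{3n-1}|\asymp\epsilon^{3n}|v_{3n-1}|.\qquad■$$

*Proof of Theorem 4.1.* Choose a rational $0<s<1$ so small that the matrices $sB_i$ satisfy the hypothesis of Lemma 4.2. Apply that lemma to the sequence $\{s^ny_n\}$, and apply Lemma 4.3 to the resulting chain. The conclusion follows with $\kappa=s\epsilon^3$ and
$$r=3(2d+m)+m(d+3)+4=md+6(m+d)+4.\qquad■$$

## 5 Convergence Faster than Geometric

We now show that the order $n^2$ in Theorem 3.4(2) is best possible, and that the theorem has no counterpart for $\tau=2$.

**Theorem 5.1.**

(1) *There are 56 half-spaces in $\mathbb R^{56}$ with $\tau=1$, a point $x$, and $0<\beta<1$ such that Dykstra's algorithm is not finite and $\delta_n\le\beta^{n^2}$ for all $n$.*

(2) *For every sequence of positive numbers $\{\epsilon_n\}$, there are 48 half-spaces in $\mathbb R^{48}$ with $\tau=2$ and a point $x$ such that Dykstra's algorithm is not finite and $\delta_n\le\epsilon_n$ for all $n$.*

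*In both cases all $c_i=0$, and the normals are linearly independent with Gram matrix as close to the identity as desired.*

By Theorem 4.1, it is enough to find products of matrices which decrease rapidly without vanishing. We use
$$L(t)=\begin{pmatrix}1&0\\t&1\end{pmatrix},\quad D=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad J=\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad E=\begin{pmatrix}0&1\\0&0\end{pmatrix},\quad y_0=\begin{pmatrix}1\\0\end{pmatrix}.$$
Observe that if $G$ has lower left entry $\psi$, then $EGy_0=\psi y_0$.

Let $t$ be an indeterminate, and let $\Gamma\subset SL_2(\mathbb Z[t])$ be the group generated by $I\pm E$, $L(\pm1)$, and $L(\pm t)$. Write $\operatorname{len}G$ for the word length of $G$ in these six generators. Put $m_k:=2^{k(k-1)/2}$, so that
$$m_{k+1}=2^km_k,\qquad m_{k+1}=2^{2k-1}m_{k-1},\qquad m_km_{k+1}=2^{k^2}.$$
The following lemma is the main step.

**Lemma 5.2.** *There are $\theta\in(0,1/3)$ and $G_0,G_1,\ldots\in\Gamma$ such that $\operatorname{len}G_k+1\le14m_k$, and the lower left entry $\psi_k$ of $G_k$ satisfies*
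$$0<\psi_k(\theta)\le3^{-m_km_{k+1}}\qquad(k\ge0).$$

*Proof.* If $G\in\Gamma$ has first column $(a,c)^T$, define
$$S(G):=G(I-E)G^{-1}=\begin{pmatrix}1+ac&-a^2\\c^2&1-ac\end{pmatrix}.\tag{5.2.1}$$
Then $\operatorname{len}S(G)+1\le2(\operatorname{len}G+1)$. Conjugation by $D$ inverts each generator, so it preserves $\Gamma$ and word length. Writing $S^j$ for the $j$-fold iterate of $S$, set
$$G_0:=L(t),\qquad G_1:=L(1-3t),\qquad G_{k+1}:=D\,\big[S^{2k-1}(G_{k-1})\big]^{-1}G_k\,D\quad(k\ge1).$$
The numbers $l_k:=(\operatorname{len}G_k+1)/m_k$ satisfy $l_0,l_1\le5$ and $l_{k+1}\le l_{k-1}+2^{-k}l_k$. Hence $l_k\le5\prod_{j\ge1}(1+2^{-j})<14$.

Let $(\varphi_k,\psi_k)^T$ be the first column of $G_k$, and let $(\alpha_k,\beta_k)^T$ be that of $S^{2k-2}(G_{k-1})$. By (5.2.1), $\beta_k^2=\psi_{k-1}^{\,2^{2k-1}}$, and
$$\varphi_{k+1}=(1-\alpha_k\beta_k)\varphi_k+\alpha_k^2\psi_k,\tag{5.2.2}$$
$$\psi_{k+1}=\beta_k^2\varphi_k-(1+\alpha_k\beta_k)\psi_k.\tag{5.2.3}$$
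These two identities imply
$$(1+\alpha_k\beta_k)\varphi_{k+1}+\alpha_k^2\psi_{k+1}=\varphi_k.\tag{5.2.4}$$

**Claim.** *There are points $t_0=0$, $t_1=1/3$, $t_2,\dots$ such that the closed intervals $I_k$ with endpoints $t_k\ne t_{k+1}$ satisfy $I_k\subset I_{k-1}\setminus\{t_{k-1}\}$ for $k\ge1$, and the following hold on $I_k$:*

(a) *$\psi_k$ and $\psi_{k+1}$ are nonnegative, and vanish exactly at $t_k$ and $t_{k+1}$, respectively;*

(b) *$\varphi_k$ and $\varphi_{k+1}$ take values in $(0,1]$;*

(c) $\psi_k\le3^{-2^{k^2}}$.

*Proof.* For $k=0$ this is clear, since $\varphi_0=\varphi_1=1$, $\psi_0=t$, and $\psi_1=1-3t$. Assume it for $k-1$. The rectangle $(0,\frac32]\times[0,\frac13]$ is invariant under $(a,c)\mapsto(1+ac,c^2)$, and it contains $(\varphi_{k-1},\psi_{k-1})$ throughout $I_{k-1}$. It therefore contains $(\alpha_k,\beta_k)$, and so $0\le\alpha_k\beta_k\le\frac12$ on $I_{k-1}$.

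At $t_k$ we have $\psi_k=0$ and $\beta_k>0$, so $\psi_{k+1}(t_k)>0$ by (5.2.3). At $t_{k-1}$ we have $\beta_k=0$ and $\psi_k>0$, so $\psi_{k+1}(t_{k-1})<0$. Let $t_{k+1}$ be the zero of $\psi_{k+1}$ in $I_{k-1}$ nearest to $t_k$. It is an interior point of $I_{k-1}$, and (a) holds on $I_k$.

On $I_k$, (5.2.2) gives $\varphi_{k+1}>0$, and then (5.2.4) gives $\varphi_{k+1}\le\varphi_k$. This proves (b). Finally, (5.2.3) and $\psi_{k+1}\ge0$ give
$$\psi_k\le\beta_k^2=\psi_{k-1}^{\,2^{2k-1}}\le3^{-2^{(k-1)^2+2k-1}}=3^{-2^{k^2}}.$$
This proves the claim.

Now take $\theta\in\bigcap_kI_k$. Since $t_k\notin I_{k+1}$, the point $\theta$ differs from every $t_k$. The lemma follows from (a) and (c). ■

**Lemma 5.3.** *For this $\theta$, there are $c>0$ and a sequence $\{y_n\}$, each term obtained from the preceding one by one of the five matrices $L(\theta),L(1),D,J,E$, such that $0<|y_n|\le e^{-cn^2}$ for all large $n$.*

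*Proof.* We have $L(-s)=DL(s)D$ and $I\pm E=JL(\pm1)J$. So each generator of $\Gamma$, evaluated at $\theta$, is a product of at most five of the given matrices. Hence $EG_k(\theta)$ is a product of at most $70m_k$ of them. Call this product *block $k$*. It multiplies $y_0$ by $\psi_k(\theta)$.

Start from $y_0$ and apply block 0, one factor at a time. Whenever a block ends, say at time $s\ge1$, begin the block $k$ for which $m_k\le s<m_{k+1}$. At the end of each block the vector is a positive multiple of $y_0$, so no $y_n$ vanishes.

The block begun at time $s\ge1$ ends at a time $s'\le s+70m_k\le71s$. Therefore
$$s'^2-s^2\le70m_k\cdot72m_{k+1}=5040\,m_km_{k+1},$$
and Lemma 5.2 gives $|y_{s'}|\le3^{-(s'^2-s^2)/5040}|y_s|$. Multiplying these inequalities, we get $|y_s|\le C\,3^{-s^2/5040}$ whenever a block ends at time $s$.

For any large $n$, the last such time $s\le n$ satisfies $s\ge n/71$. Each of the five matrices has $\ell_1$ operator norm at most 2. Hence
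$$|y_n|\le C\,2^n\,3^{-(n/71)^2/5040}.\qquad■$$

With two parameters the construction is simpler, because they can take turns.

**Lemma 5.4.** *For every positive sequence $\{\epsilon_n\}$, there are real $\theta_1,\theta_2$ and a sequence $\{y_n\}$, each term obtained from the preceding one by one of the four matrices $L(\theta_1),L(\theta_2),L(-1),E$, such that $0<|y_n|\le\epsilon_n$ for all large $n$.*

*Proof.* We may assume that $\{\epsilon_n\}$ is nonincreasing. Choose powers of two $2=q_1<q_2<\cdots$ such that
$$4q_kq_{k+1}/q_{k+2}\le\epsilon_{4q_{k+1}}\qquad(k\ge1).$$
Let $\theta_1:=\sum_{k\text{ odd}}1/q_k$ and $\theta_2:=\sum_{k\text{ even}}1/q_k$. Given $k$, take $i\in\{1,2\}$ of the same parity, and put
$$p_k:=\sum_{j\le k,\ j\equiv k\ (\mathrm{mod}\ 2)}q_k/q_j,\qquad\psi_k:=q_k\theta_i-p_k.$$
Then $p_k$ is an integer, $0<p_k<q_k$, and $0<\psi_k\le2q_k/q_{k+2}<1$.

Let block $k$ be the product $E\,L(-1)^{p_k}L(\theta_i)^{q_k}$. It has at most $2q_k$ factors and multiplies $y_0$ by $\psi_k$. Each of its partial products takes $y_0$ to a nonzero vector of $\ell_1$ norm at most $2q_k$.

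Apply blocks $1,2,3,\dots$ in turn. If step $n$ belongs to block $k+1$, where $k\ge1$, then $n\le2(q_1+\dots+q_{k+1})\le4q_{k+1}$, and
$$0<|y_n|\le2q_{k+1}\psi_k\le4q_kq_{k+1}/q_{k+2}\le\epsilon_n.\qquad■$$

*Proof of Theorem 5.1.* Apply Theorem 4.1, with $d=2$, to a sequence from Lemma 5.3 ($m=5$, so $r=56$) or from Lemma 5.4 ($m=4$, so $r=48$). Since no $y_n$ vanishes, the algorithm is not finite. By Lemma 2.2, for all large $n$,
$$\delta_n\le\delta_{2rj}\le C|y_j|,\qquad\text{where }j=\lfloor n/(2r)\rfloor.\tag{5.1.1}$$

For (1), Lemma 5.3 and (5.1.1) give $\delta_n\le\beta^{n^2}$ for some $\beta<1$ and all large $n$. The $g_{ij}$ lie in $\mathbb Q(\theta)$, so $\tau\le1$, and Theorem 3.4(1) excludes $\tau=0$.

For (2), we may assume that $\{\epsilon_n\}$ is nonincreasing and that $\epsilon_n\le e^{-n^3}$. Use Lemma 5.4 with the sequence $\epsilon'_j:=\epsilon_{2r(j+1)}/(j+1)$. Then (5.1.1) gives $\delta_n\le\epsilon_n$ for all large $n$. The $g_{ij}$ lie in $\mathbb Q(\theta_1,\theta_2)$, so $\tau\le2$, and Theorem 3.4 excludes $\tau\le1$.

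Finally, since all $c_i=0$, multiplying $x$ by a positive constant multiplies every $\delta_n$ by that constant. A sufficiently small constant makes the bounds valid for all $n$. ■

**Remark.** The words "infinitely many" in Theorem 3.4(2) cannot be replaced by "all large". Indeed, repeat the construction of Lemma 5.4 with the single number $\theta=\sum_k1/q_k$ and with $p_k=\sum_{j\le k}q_k/q_j$. Block $k$ ends at a time $n\le4q_k$ with $0<|y_n|\le2q_k/q_{k+1}$, and $q_{k+1}$ may be as large as we please. By Theorem 4.1, the error of a nonterminating run with $\tau=1$ can thus fall below any prescribed positive sequence infinitely often.

No attempt has been made to minimize the number of half-spaces. By Proposition 3.5 and Theorem 5.1, the least $r$ for which a nonterminating run can satisfy $\delta_n^{1/n}\to0$ lies between 4 and 48. We do not know its value.

## 6 Applications

For the regression problems treated in [7, section 5], the normals are multiples of integer vectors, so $\tau=0$. Theorem 3.4 then shows that the geometric order of the Deutsch–Hundal bound is exact for every real data vector on which the algorithm does not terminate.

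**Isotone Regression.** For the constraints $y(i)\le y(i+1)$, $i=1,\dots,r$, we have $g_{ij}=-1/2$ when $|i-j|=1$ and $g_{ij}=0$ when $|i-j|>1$. Here Lemma 3.1 gives an explicit bound. Every member of $\mathcal T$ has absolute row sums at most 1, so the $M_n$ are bounded. Its minors lie in $\frac12\mathbb Z$, so those of $M_n$ lie in $2^{-n}\mathbb Z$ by the Cauchy–Binet formula. Hence either the algorithm is finite, or
$$\delta_n\ge\rho\,2^{-n}$$
for some $\rho>0$ and all large $n$. For $r=2$ the factor $1/2$ is exact, by [7, Theorem 4.1].

**Convex Regression.** For the constraints $2y(i+1)\le y(i)+y(i+2)$, the off-diagonal $g_{ij}$ are $-2/3$, $1/6$, and $0$. Thus every run is either finite or satisfies $\gamma^n\le\delta_n\le\rho c^n$ for all large $n$, where $c<1$ and $\gamma>0$ depends only on the number of data points.

**Quadratic Programming.** Consider minimizing $\frac12y^TQy+p^Ty$ subject to consistent constraints $a_i^Ty\le d_i$, where $a_i\neq0$ and $Q$ is symmetric and positive definite. As explained in [7], this is a best approximation problem for the inner product defined by $Q$. The cosines are
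$$g_{ij}=\frac{a_i^TQ^{-1}a_j}{(a_i^TQ^{-1}a_i)^{1/2}\,(a_j^TQ^{-1}a_j)^{1/2}}.$$
So Theorem 3.4(1) applies whenever $Q$ and the $a_i$ have algebraic entries, with one $\gamma$ for all real $p$ and $d_i$.

In the other direction, (2.1.1) is cyclic coordinate minimization of $\frac12\sum g_{ij}k_ik_j-\sum b_ik_i$ over the nonnegative orthant. Theorem 5.1 therefore shows that, for suitable real data, this method too can converge faster than any prescribed sequence without terminating, even when the condition number of the Hessian is arbitrarily close to 1.
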